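# Binary Identification of FIR Systems with Private Inputs and Data Tampering: The Optimal Error up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an FIR system of order $d$ with a white Gaussian input that is hidden from the estimation center. The sensor holds only its current regressor and output, and receives noiseless feedback. At each step it sends one bit that is $(\epsilon,\delta)$-differentially private for both. An attacker flips the bit with known probabilities $p,q$. Let $\gamma=|1-p-q|(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. For Gaussian output noise of variance $\sigma^2>0$, and under a nondegeneracy condition on $(\epsilon,\delta,p,q)$, we prove that the minimax mean-square error after $k\to\infty$ steps is
$$\frac{\sigma^2}{k}\min\Big\{\frac{d}{\gamma^4},\frac{d^2}{\gamma^2}\Big\},$$
up to constants and a factor $\ln^6(e+1/\gamma)$ that is independent of $d$. With a public input the error is of order $\sigma^2d/(\gamma^2k)$. Thus, for long impulse responses, the cost of privacy and tampering is paid twice. The lower bound covers every adaptive scheme in this model and follows from a new Fisher information inequality for overlapping data. The upper bound is attained by a recursive projection algorithm, a variant of which converges exponentially when the output is noise-free.

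**Keywords.** System identification, binary observation, differential privacy, data tampering attacks, minimax lower bound

## 1 Introduction

Identification from binary-valued observations has been developed since [1] for sensors and links with very limited capacity. Recursive projection algorithms [2] and asymptotically efficient one-bit algorithms [3] are now available. Most of this theory assumes that the estimation center knows the input. Leong et al. [4] designed algorithms for FIR systems in which the input is also observed through one bit.

Open networks add the risks of tampering and eavesdropping. Tampered binary observations were studied in [5, 6]. Wang, Ke, Guo and Zhao [7] combined one-bit transmission, tampering and differential privacy of the output. They obtained a mean-square error $O(1/k)$ and concluded that privacy costs almost nothing. Their regressor, however, is public. The input is often as sensitive as the output. Moreover, an eavesdropper who knows the regressors can run the center's algorithm and then reconstruct every noise-free output. This leads to the question of what identification costs when the input is protected too.

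For independent samples, such questions are answered by data processing inequalities [8–10]. With independent private regressors and $\epsilon\le1$, they force an error of order at least $\sigma^2d^2/(\epsilon^2k)$. They do not apply to an FIR system, whose consecutive regressors share all but one entry. The sensor can describe an input once and benefit from that description $d$ times. It can also mask a message with a stored input and reveal the mask later, so a single bit may unlock the information in many earlier ones.

Fourth powers of $\epsilon$ are known to arise when each component of the data must be privatized separately [11, 12]. For spectral estimation, interaction restores the second power [13]. Private regression with covariates split between parties is studied in [14]. In our model each message may depend jointly on the whole regressor, the output and all earlier messages. To our knowledge, the optimal error in this setting has not been determined. The contributions are as follows.

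- For white Gaussian inputs, Gaussian output noise and a sensor that stores only its regressor, the minimax error is determined up to a factor $\ln^6(e+1/\gamma)$, uniformly in $d$ (Theorem 5). The regime changes near $d\gamma^2=1$. Above this point the FIR structure overcomes the $d^2$ barrier for independent regressors, but the error grows like $\gamma^{-4}$, up to the logarithm.
- The underlying Fisher information bound (Theorem 4) also holds for purely differentially private messages of any length. Some logarithmic factor is necessary in it (Proposition 2).
- A recursive projection algorithm attains the upper bound (Theorem 1). For the deterministic system of [7] with a white Gaussian input, a self-scaling version converges exponentially while protecting the input (Theorem 2). In that case the exponent is shown to be optimal only in its dependence on $d$.

The lower bound uses chaining over samples from the posterior distribution of the hidden input. It draws on the operator-norm chaining of Krahmer, Mendelson and Rauhut [15], on Maurey's empirical method [16], and on chaining with mutual information [17]. Feedback is handled by a new causal way of truncating the spectrum of a matrix.

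Section 2 formulates the problem. Section 3 gives the algorithm, its convergence and privacy, the lower bound and a multi-agent extension. Section 4 concludes.

## 2 Problem Formulation

### 2.1 System model

Consider
$$y_k=\varphi_k^T\theta+\omega_k,\qquad \varphi_k=(u_k,u_{k-1},\dots,u_{k-d+1})^T,\qquad k\ge1,\tag{1}$$
where $\theta=(\theta_0,\dots,\theta_{d-1})^T$ is unknown. The term $\omega_k$ may be measurement noise, or noise added ahead of the quantizer as in [7].

**Assumption 1.** The variables $u_k\sim N(0,1)$ and $\omega_k\sim N(0,\sigma^2)$ are all independent, and $\sigma\ge0$ is known. The parameter lies in a known convex compact set $\Omega\subset\mathbb R^d$ with nonempty interior. Put $\eta=\max_{w\in\Omega}\|w\|$.

#### 2.1.1 Binary-valued observation

The *history* $\mathcal H_{k-1}$ consists of the received bits $s_1,\dots,s_{k-1}$ and of public randomness independent of the data. It is available to the sensor through noiseless feedback. Using fresh randomness, the sensor sends $s_k^0\in\{0,1\}$, which equals $1$ with probability
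$$M_k(\varphi_k,y_k;\mathcal H_{k-1}).$$
The measurable functions $M_k$ may be designed freely. The sensor keeps no other memory, so each output is used only once.

#### 2.1.2 Differential privacy

**Definition 1.** A scheme is *admissible* if, for every $k$, every history, all pairs $(\varphi,y),(\varphi',y')$ and each $b\in\{0,1\}$,
$$\mathbb P(s_k^0=b\mid\varphi,y)\le e^\epsilon\,\mathbb P(s_k^0=b\mid\varphi',y')+\delta,$$
and its estimate at time $k$ is a function of $\mathcal H_k$.

**Remark 1.** Privacy is required for each iteration, as in [7], but it now covers the regressor, and all pairs of data are adjacent. An input sample appears in $d$ regressors, so its privacy loss may accumulate. Theorem 3 gives a scheme without this accumulation.

#### 2.1.3 Data tampering attacks

Independently at each step, the attacker turns a $1$ into a $0$ with probability $p$, and a $0$ into a $1$ with probability $q$. The center receives the result $s_k$ and knows $p,q$. Put
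$$\gamma_0=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1},\qquad\gamma=|1-p-q|\,\gamma_0,\qquad\mu=\frac{\gamma^2+d\gamma^4}{d^2}.$$

**Assumption 2.** We have $\epsilon>0$, $0\le\delta<1$ and $p+q\ne1$. For a fixed $\kappa\in(0,1/2]$, one of the following holds:

(a) $\delta=0$, $\epsilon\le1$ and $|p-q|\le1-\kappa$;

(b) $\kappa\le p,q\le1-\kappa$.

Case (a) includes the attack-free channel $p=q=0$.

### 2.2 Problem of interest

Let $\mathcal R_k$ be the infimum, over admissible schemes, of the largest mean-square error over $\theta\in\Omega$ at time $k$. We ask how $k\mathcal R_k$ depends on $d$, $\sigma$ and $\gamma$ as $k\to\infty$, and whether a recursive algorithm achieves this dependence.

Throughout, $c$ and $C$ are positive absolute constants, and $A\lesssim B$ means $A\le CB$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\ell$ are the operator, Frobenius and Schatten-$\ell$ norms. We set $\operatorname{sgn}0=1$ and $L(\rho)=\ln(e+1/\rho)$. Relative entropy is denoted by $D$, and we use the entropy inequality
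$$\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f.\tag{2}$$

## 3 Main Results

### 3.1 Algorithm

To *report* a sign $v\in\{\pm1\}$, the sensor sends $1$ with probability $(1+\gamma_0v)/2$. The center computes
$$\tilde s_k=\operatorname{sgn}(1-p-q)\Big(s_k-\frac{1-p+q}2\Big),$$
so that
$$|\tilde s_k|\le1,\qquad\mathbb E[\tilde s_k\mid v]=\gamma v/2.\tag{3}$$

Time is divided into rounds of $4d$ steps. The estimate $\hat\theta_t$ is held fixed during round $t$, and $\hat\theta(k)$ denotes the estimate available at time $k$. Within a round, number the steps $1,\dots,4d$ and put $z_k=y_k-\varphi_k^T\hat\theta_t$. Unused steps report $+1$.

**Algorithm 1.** Choose $\hat\theta_1\in\Omega$ and step sizes $b_t$. In round $t$, form a vector $g_t=(g_{t,0},\dots,g_{t,d-1})^T$ in one of two ways.

- *Separate mode, used if $d\gamma^2>1$.* At each odd step $k$, report $\operatorname{sgn}z_k$. At each even step $k$, a public fair coin selects $j\in\{k-1,k\}$, and the sensor reports $\operatorname{sgn}u_j$. The center sets $\alpha_j=\tilde s_k$, and sets $\alpha$ to zero at the other index of the pair. Put
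$$g_{t,i}=\frac1d\sum_{2d<k<4d,\ k\text{ odd}}\tilde s_k\,\alpha_{k-i},\qquad a=\frac{\gamma^2}{4\pi}.$$
- *Product mode, used if $d\gamma^2\le1$.* For $0\le i<d$, report $\operatorname{sgn}(z_ku_{k-i})$ at step $k=4d-i$. Put
$$g_{t,i}=\tilde s_{4d-i}/\sqrt d,\qquad a=\frac{\gamma}{\pi\sqrt d}.$$

With $\Pi_\Omega$ the Euclidean projection, update
$$\hat\theta_{t+1}=\Pi_\Omega(\hat\theta_t+b_tg_t).\tag{4}$$

The separate mode is well defined whenever $d\ge2$. With the stated choice of mode,
$$a\le\gamma/\pi,\qquad a^2/d\ge c\mu.\tag{5}$$

### 3.2 Convergence analysis

**Lemma 1.** Let Assumption 1 hold. Condition on the rounds before $t$, and put $\tilde\theta=\theta-\hat\theta_t$ and $\tau=(\sigma^2+\|\tilde\theta\|^2)^{1/2}$. In either mode, $|g_{t,i}|\le1$ and $\mathbb E\|g_t\|^2\le2$. If $\tau>0$, then
$$\mathbb Eg_{t,i}=a\arcsin(\tilde\theta_i/\tau),\qquad\text{and hence}\qquad\tilde\theta^T\mathbb Eg_t\ge a\|\tilde\theta\|^2/\tau.$$

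**Proof.** All data entering $g_t$ belong to round $t$, so they are independent of earlier rounds. The Gaussian variables $z_k$ and $u_{k-i}$ have correlation $\tilde\theta_i/\tau$. Hence $\mathbb E\operatorname{sgn}(z_ku_{k-i})=\frac2\pi\arcsin(\tilde\theta_i/\tau)$, and (3) gives the mean. The other claims are immediate, except for the second moment in separate mode.

Expand $d^2\,\mathbb E\|g_t\|^2$ as a sum over $i$ and odd $k,k'$. The terms with $k=k'$ contribute at most $d^2$. If $k\ne k'$, the four factors come from distinct steps and are independent given the data. The term then equals
$$\frac{\gamma^4}{64}\,\mathbb E[\operatorname{sgn}z_k\operatorname{sgn}z_{k'}\operatorname{sgn}u_{k-i}\operatorname{sgn}u_{k'-i}].\tag{6}$$

Let $w_j$ be the $L^2$ norm of the projection of $u_j$ onto the span of $z_k,z_{k'}$. Then $\sum_jw_j^2\le2$. On the span of $u_j,u_{j'}$, this projection has squared norm at most $\min\{1,w_j^2+w_{j'}^2\}$.

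For $j\ne j'$, the variable $\operatorname{sgn}u_j\operatorname{sgn}u_{j'}$ has no Hermite component of degree below two. Conditional expectation acts on the component of degree $n$ as the $n$-th tensor power of the projection [18, Chapter 4]. So the expectation in (6) is at most $w_{k-i}^2+w_{k'-i}^2$ in absolute value. Its sum over $i$ is at most $4$, which gives $\mathbb E\|g_t\|^2\le1+\gamma^4/16$. $\square$

**Theorem 1.** Under Assumptions 1 and 2 with $\sigma>0$, Algorithm 1 with $b_t=6\sigma/(at)$ satisfies
$$\limsup_{k\to\infty}\ k\sup_{\theta\in\Omega}\mathbb E\|\hat\theta(k)-\theta\|^2\le C\sigma^2/\mu.$$

**Proof.** By scaling, take $\sigma=1$. Let $V=e^\tau-e$, regarded as a function of $\tilde\theta$. Then
$$V\ge\|\tilde\theta\|^2,\qquad\nabla V=e^\tau\tilde\theta/\tau,\qquad\nabla^2V\preceq2e^\tau I.$$
Since $1-\tau^{-2}\ge\frac12\min\{\tau-1,1\}\ge\frac12(1-e^{1-\tau})$, Lemma 1 gives $\nabla V^T\mathbb Eg_t\ge aV/2$.

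The projection does not increase $V$. For large $t$ we have $b_t\|g_t\|\le1$, and Taylor's formula yields
$$\mathbb E[V_{t+1}\mid\hat\theta_t]\le\Big(1-\frac3t\Big)V_t+e\,b_t^2(V_t+e)\,\mathbb E\big[\|g_t\|^2\mid\hat\theta_t\big].\tag{7}$$
Thus $\mathbb EV_{t+1}\le(1-2/t)\mathbb EV_t+C/(a^2t^2)$ for large $t$. Multiplying by $t(t-1)$ and summing gives $\limsup_tt\,\mathbb EV_t\le C/a^2$, uniformly on $\Omega$. Now use $k\sim4dt$ and (5). $\square$

For $\sigma=0$ the step size must follow the error. We adapt it multiplicatively, in the manner of Jayant's quantizer [19].

**Algorithm 2.** Choose $\hat\theta_1\in\Omega$ and a scale $R_1>0$. Let $z_*$ be the median of $|N(0,1)|$. In round $t$, a public fair coin selects one of two actions.

- Run a round of Algorithm 1 with $b_t=c_1aR_t$, and keep the scale.
- Report $\operatorname{sgn}(|z_{4d}|-z_*R_t)$ at the last step, set $R_{t+1}=R_t\exp(c_1a\tilde s_{4d})$, and keep the estimate.

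**Theorem 2.** Let Assumptions 1 and 2 hold with $\sigma=0$. For a suitable absolute constant $c_1>0$, Algorithm 2 satisfies
$$\mathbb E\|\hat\theta(k)-\theta\|\le C(R_1+\eta^2/R_1)e^{-c\mu k},$$
and $\|\hat\theta(k)-\theta\|=O(e^{-c\mu k/2})$ almost surely.

**Proof.** Put $V=R+\|\tilde\theta\|^2/R\ge2\|\tilde\theta\|$ and $\zeta=\|\tilde\theta\|/R$. By Lemma 1, the expected relative change of $V$ under the first action is at most
$$-c_1a^2\frac{2\zeta}{1+\zeta^2}+2c_1^2a^2.$$
Let $\psi(\zeta)=2\,\mathbb P(\zeta|N(0,1)|>z_*)-1$, which has the sign of $\zeta-1$. Use (3), $\gamma/2\ge a$, and $e^x\le1+x+x^2$ for $|x|\le1$. The expected relative change under the second action is then at most
$$-c_1a^2\frac{\psi(\zeta)(\zeta^2-1)}{1+\zeta^2}+c_1^2a^2.$$

The function $[2\zeta+\psi(\zeta)(\zeta^2-1)]/(1+\zeta^2)$ is continuous and positive on $[0,\infty]$. Let $c_2\in(0,1]$ be its minimum, and take $c_1=c_2/6$. Then $\mathbb EV_{t+1}\le(1-ca^2)\mathbb EV_t$. The claims follow from (5) and the Borel–Cantelli lemma. $\square$

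### 3.3 Privacy analysis

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) Algorithms 1 and 2 are admissible.

(ii) Let $d\ge2$ and $\sigma>0$. There is an admissible scheme whose entire bit sequence is $(\epsilon,\delta)$-differentially private under a change of any single entry $u_j$ or $y_j$ of the data. For $k\ge4d$, its mean-square error is at most
$$C\Big(1+\frac{\eta^2}{\sigma^2}\Big)^3\frac{\sigma^2d}{\gamma^4k}.$$

**Proof.** Every reported sign is a function of $(\varphi_k,y_k)$ and the history. Also $(1+\gamma_0)/2=e^\epsilon(1-\gamma_0)/2+\delta$. This proves (i).

For (ii), use the separate mode with $\hat\theta_t\equiv0$. No feedback is used, and each entry of the data affects at most one bit. This gives the privacy claim.

Let $\bar g$ be the average of the independent vectors $g_1,\dots,g_t$, where $t=\lfloor k/(4d)\rfloor$. Let $w$ be the projection of $(\sin(\bar g_i/a))_i$ onto the centered ball of radius $\eta/\sqrt{\sigma^2+\eta^2}$. By Lemma 1, $w$ estimates $\theta/\sqrt{\sigma^2+\|\theta\|^2}$ with mean-square error at most $2/(a^2t)$. Estimate $\theta$ by $\sigma w/\sqrt{1-\|w\|^2}$. This map has Lipschitz constant $\sigma(1+\eta^2/\sigma^2)^{3/2}$ on the ball, and the bound follows. $\square$

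### 3.4 The effect of privacy on the convergence rate

The lower bound will be proved for a larger class of schemes.

**Definition 2.** Allow the received message $s_k$ to take values in any standard Borel space, still depending only on $(\varphi_k,y_k)$, the history and fresh randomness. The scheme is *$\rho$-weak* if, for each history, $s_k$ has a measurable density $f(s;\varphi_k,y_k)$ with respect to a probability measure $\nu$ determined by the history, and
$$(1+\rho)^{-1}\le f\le1+\rho.$$

In particular, $(\epsilon,0)$-private messages of any length are $(e^\epsilon-1)$-weak.

**Lemma 2.** Under Assumption 2, every admissible scheme is $(4\gamma/\kappa)$-weak.

**Proof.** Fix a history, and let $m_-$ and $m_+$ be the infimum and supremum of $M_k$. Privacy gives
$$m_+\le e^\epsilon m_-+\delta,\qquad1-m_-\le e^\epsilon(1-m_+)+\delta.$$
Adding these yields $m_+-m_-\le\gamma_0$. In case (b), the probability of each received symbol is therefore at least $\kappa$ and varies by at most $\gamma$.

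In case (a), put $m=\min\{m_-,1-m_+\}$. Each such probability is at least $\kappa m$ and varies by at most $|1-p-q|(e^\epsilon-1)m\le4\gamma m$. In both cases take $\nu$ to be the law of $s_k$ at $(\varphi,y)=(0,0)$. $\square$

#### 3.4.1 Two lemmas on causal matrices

Let $x=(x_1,\dots,x_{3d})$ be a vector of signs. Write $x^{k}=(x_1,\dots,x_k)$ and $\mathbf x=(x_{d+1},\dots,x_{2d})^T$. Let $U$ be another random element. A $d\times d$ matrix $X(U,x)$, with rows indexed by $d<k\le2d$, is *predictable* if row $k$ depends only on $(U,x^{k-1})$.

The first lemma is the method of mixtures (see, e.g., [20]) followed by a change of measure.

**Lemma 3.** Suppose that under $Q$ the vector $x$ is uniform and independent of $U$. Let $X$ be predictable, with $\|X\|\le\lambda$ everywhere. Then every law $P$ of $(U,x)$ satisfies
$$\mathbb E_P\|X^T\mathbf x\|^2\le2\,\mathbb E_P\|X\|_F^2+4\lambda^2D(P\|Q).$$

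**Proof.** Successive conditioning and $\cosh t\le e^{t^2/2}$ give
$$\mathbb E_Q\exp\big(z^TX^T\mathbf x-\|Xz\|^2/2\big)\le1\qquad\text{for all }z\in\mathbb R^d.$$
Averaging the integrand over $z\sim N(0,\lambda^{-2}I)$ produces
$$\det(I+\lambda^{-2}X^TX)^{-1/2}\exp\Big(\tfrac12\mathbf x^TX(\lambda^2I+X^TX)^{-1}X^T\mathbf x\Big)\ge\exp\Big(\frac{\|X^T\mathbf x\|^2}{4\lambda^2}-\frac{\|X\|_F^2}{2\lambda^2}\Big).$$
Now apply (2). $\square$

To use Lemma 3 we must cut off large singular values. Doing this directly would destroy predictability, so we construct a substitute. For a random $d\times d$ matrix $Z$, write $[Z]_\ell=(d^{-1}\mathbb E\|Z\|_\ell^\ell)^{1/\ell}$.

**Lemma 4.** Let $\lambda>0$, let $r\ge1$ be an integer, and put $n=2\cdot3^r$. There is a map $\mathcal C_\lambda$ on $d\times d$ matrices with the following properties.

(i) It is odd, and for each $j$ the first $j$ rows of $\mathcal C_\lambda(X)$ depend only on the first $j$ rows of $X$.

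(ii) $\|\mathcal C_\lambda(X)\|\le r\lambda$ for every $X$.

(iii) The map $X\mapsto X-\mathcal C_\lambda(X)$ is $4^r$-Lipschitz in the Frobenius norm.

(iv) For an absolute constant $c_0>0$, if $[Z]_n\le c_0\lambda/\sqrt n$, then $[Z-\mathcal C_\lambda(Z)]_2\le\lambda e^{-n/2}$.

**Proof.** By scaling, take $\lambda=1$. Let $KK^T=I+XX^T$ be the Cholesky factorization, with $K$ lower triangular and positive on the diagonal. Define
$$T(X)=X-K^{-1}X,\qquad\mathcal C_1(X)=X-T^r(X),$$
where $T^r$ is the $r$-fold composition. The map $T$ has the properties in (i), and so does $\mathcal C_1$.

The matrix $[K^{-1},\,K^{-1}X]$ has orthonormal rows. Hence $\|K^{-1}\|\le1$ and $\|X-T(X)\|=\|K^{-1}X\|\le1$. Telescoping gives (ii).

Along a smooth path of matrices $X$, the lower triangular matrix $J=K^{-1}\dot K$ satisfies
$$J+J^T=K^{-1}(\dot XX^T+X\dot X^T)K^{-T},\qquad\frac{d}{dt}K^{-1}=-JK^{-1}.\tag{8}$$
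Thus $\|J\|_F\le\|J+J^T\|_F\le2\|\dot X\|_F$. Since $\dot T=(I-K^{-1})\dot X+JK^{-1}X$, we get $\|\dot T\|_F\le4\|\dot X\|_F$. This proves (iii).

For (iv) we use the classical theorem that triangular truncation has norm at most $C\ell$ on the Schatten class of order $\ell\ge2$, independently of the dimension [21, Chapter III]. It implies $\|J\|_\ell\le C\ell\|J+J^T\|_\ell$. Integrating (8) along the path $tX$, $0\le t\le1$, gives
$$\|I-K^{-1}\|_\ell\le C\ell\|X\|_{2\ell}^2.$$
Apply this with $3\ell/2$ in place of $\ell$. Hölder's inequality then gives $\|T(X)\|_\ell\le C_1\ell\|X\|_{3\ell}^3$ for an absolute constant $C_1\ge1$. Consequently $[T(Z)]_\ell\le C_1\ell\,[Z]_{3\ell}^3$.

The numbers $\beta_i=\sqrt{C_1n}\,[T^i(Z)]_{n/3^i}$ therefore satisfy $\beta_{i+1}\le\beta_i^3$ for $i<r$. With $c_0=1/(e\sqrt{C_1})$ we have $\beta_0\le1/e$. Hence $[T^r(Z)]_2\le\beta_r\le e^{-3^r}$. $\square$

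#### 3.4.2 The information in one block

**Proposition 1.** Let $u\sim N(0,I_{2d})$ and $0<\rho\le1/2$. Let $x_1,\dots,x_{3d}$ be signs such that $G_k=\mathbb E[x_k\mid u,x^{k-1}]$ satisfies $|G_k|\le\rho$. Let $h_k=h_k(u,x^{k-1})$ satisfy $|h_k|\le1$, and put
$$F=\sum_{k=d+1}^{2d}(x_k-G_k)h_k\varphi_k,\qquad\varphi_k=(u_k,\dots,u_{k-d+1})^T.$$
Then
$$\mathbb E\big\|\mathbb E[F\mid x]\big\|^2\lesssim d+\rho^2d^2L(\rho)^6.$$

For comparison, $\mathbb E\|F\|^2$ can be of order $d^2$.

**Proof.** Write $L=L(\rho)$. Given $x$, let $u^1,u^2,\dots$ be independent samples from the conditional law of $u$. Let $P_m$ be the law of $(u^1,\dots,u^m,x)$. Let $Q_m$ be the law under which these vectors are independent, each $u^j$ is standard Gaussian, and $x$ is uniform.

The chain rule gives $D(P_1\|Q_1)\le\sum_k\mathbb EG_k^2\le3d\rho^2$. Also $D(P_m\|Q_m)=D(P_x\|\mathrm{unif})+mI(u;x)$. Hence
$$I(u;x)\le3d\rho^2,\qquad D(P_m\|Q_m)\le3md\rho^2.\tag{9}$$

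*Step 1: Removing large Fourier coefficients.* Let $\Phi$ have rows $\varphi_k^T$, $d<k\le2d$. It is a submatrix of the $2d\times2d$ circulant matrix generated by $u$. The singular values of that circulant are $\sqrt{2d}\,|\hat u_j|$, where $\hat u$ is the unitary discrete Fourier transform.

Obtain a real vector $u'$ from $u$ by deleting all coefficients with $|\hat u_j|^2>16L$, and form $\Phi'$ from $u'$. Since $\mathbb P(|\hat u_j|^2>t)\le4e^{-t/4}$,
$$\|\Phi'\|\le M:=\sqrt{32dL},\qquad\mathbb E\|\Phi-\Phi'\|_F^2\le d\,\mathbb E\|u-u'\|^2\lesssim\rho^2d^2.\tag{10}$$

Put $H=\operatorname{diag}(h_k)$ and $\mathbf G=(G_k)$, for $d<k\le2d$. The matrix $A(u,x)=H\Phi'$ is predictable, and
$$F=A^T\mathbf x-A^T\mathbf G+(\Phi-\Phi')^TH(\mathbf x-\mathbf G).$$
The second term has squared norm at most $M^2\rho^2d$. Given $u$, the third term is a sum of martingale differences, so its second moment is $\lesssim\rho^2d^2$ by (10). It remains to bound $\mathbb E[A\mid x]^T\mathbf x$.

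*Step 2: Centering.* Let $A_0(x)$ be the average of $A(u,x)$ over $u\sim N(0,I_{2d})$, with $x$ held fixed. It is predictable, and $\|A_0\|\le M$.

For a unit vector $\xi$ we have $|h_k\xi^T\varphi_k|\le|\xi^T\varphi_k|$. So the Gaussian average of $h_k\varphi_k$ has norm at most $1$, and (10) gives $\|A_0\|_F^2\lesssim d+\rho^2d^2$. Splitting $\mathbf x=(\mathbf x-\mathbf G)+\mathbf G$ as in Step 1 gives
$$\mathbb E\|A_0^T\mathbf x\|^2\lesssim d+\rho^2d^2L.$$

The same domination shows that, for fixed $x$, the centered variable $h_k\xi^T\varphi_k$ is sub-Gaussian under $N(0,I_{2d})$, with an absolute constant. By (2), the squared distance between the conditional mean of $h_k\varphi_k$ and its Gaussian average is at most $C\,D(P_{u|x}\|N(0,I_{2d}))$.

Put $B=A-A_0$ and $W=\mathbb E[B\mid x]$. Summing over the rows and using (9), (10) and Jensen's inequality, we obtain
$$\|B\|\le2M,\qquad\mathbb E\|W\|_F^2\lesssim\rho^2d^2.\tag{11}$$
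We must show that $\mathbb E\|W^T\mathbf x\|^2\lesssim\rho^2d^2L^6$. Lemma 3 does not apply to $W$, because every row of $W$ depends on all of $x$.

*Step 3: Predictable approximations.* Let $r$ be the least integer with $3^r\ge2L$, and put $n=2\cdot3^r$. Then
$$n\lesssim L,\qquad r^2\lesssim L,\qquad16^r\lesssim L^4,\qquad e^{-n/2}\le\rho^2.$$
The matrices $B_m=m^{-1}\sum_{j\le m}B(u^j,x)$ are predictable with $U=(u^1,\dots,u^m)$. They satisfy
$$[B_m-W]_n\le4M\sqrt{n/m}.\tag{12}$$

To see (12), condition on $x$ and symmetrize with independent signs $\varepsilon_j$, at the cost of a factor $2$. For $Z=m^{-1}\sum_j\varepsilon_jB(u^j,x)$, expand $d^{-1}\operatorname{tr}(ZZ^T)^{n/2}$. Each product of signs has expectation $0$ or $1$, and each normalized trace is at most $(2M)^n$. The total is at most
$$(2M/m)^n\,\mathbb E\Big(\sum_j\varepsilon_j\Big)^n\le(2M)^n(n/m)^{n/2}.$$

The matrix $\Delta_m=B_{2m}-B_m$ is half the difference of two conditionally independent copies of $B_m$. So it obeys the bound in (12), and its conditional law given $x$ is symmetric. Put
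$$\lambda_m=\frac{4Mn}{c_0\sqrt m},\qquad Y_m=\mathcal C_{\lambda_m}(B_m),\qquad Z_m=\mathcal C_{\lambda_m}(\Delta_m).$$
These matrices are predictable, and $\lambda_m^2\lesssim dL^3/m$. Because $\mathcal C_{\lambda_m}$ is odd,
$$\mathbb E[Z_m\mid x]=0.\tag{13}$$

Apply Lemma 4(iv) to $B_m-W$ and to $\Delta_m$, and Lemma 4(iii) to the pair $B_m$, $B_m-W$. With (11), this gives
$$\mathbb E\|B_m-Y_m\|_F^2+\mathbb E\|\Delta_m-Z_m\|_F^2\lesssim16^r\,\mathbb E\|W\|_F^2+d\lambda_m^2\rho^4\lesssim\rho^2d^2L^4.\tag{14}$$

*Step 4: Chaining.* Let $m_*$ be the least power of two with $m_*\ge\rho^{-2}$. For $m=1,2,4,\dots,m_*/2$, define
$$X_m=Y_m-Y_{2m}+Z_m=(B_{2m}-Y_{2m})-(B_m-Y_m)-(\Delta_m-Z_m).$$
The first expression gives $\|X_m\|\le3r\lambda_m$. The second, with (14), gives $\mathbb E\|X_m\|_F^2\lesssim\rho^2d^2L^4$. The matrix $X_m$ is predictable with $2m$ samples, so Lemma 3 and (9) yield
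$$\mathbb E\|X_m^T\mathbf x\|^2\lesssim\rho^2d^2L^4+r^2\,\frac{dL^3}{m}\,md\rho^2\lesssim\rho^2d^2L^4.$$

The same argument applies to $X_0=B_1-Y_1$, whose norm is at most $2M+r\lambda_1$. At the other end,
$$\|Y_{m_*}^T\mathbf x\|^2\le r^2\lambda_{m_*}^2d\lesssim\rho^2d^2L^4.$$

Finally, with sums over $m=1,2,4,\dots,m_*/2$,
$$X_0+\sum_mX_m+Y_{m_*}=B_1+\sum_mZ_m.$$
By (13), the right side has conditional mean $W$ given $x$. The left side has $O(L)$ terms. Jensen's and Minkowski's inequalities give $\mathbb E\|W^T\mathbf x\|^2\lesssim\rho^2d^2L^6$. $\square$

#### 3.4.3 The lower bound

Let $\mathcal I_k(\theta)$ be the Fisher information matrix of $\mathcal H_k$.

**Theorem 4.** Under Assumption 1 with $\sigma>0$, every $\rho$-weak scheme satisfies, for all $k$ and $\theta$,
$$\operatorname{tr}\mathcal I_k(\theta)\le\frac{C(k+d)}{\sigma^2}\big(\rho^2+d\rho^4L(\rho)^6\big).$$

**Proof.** Take $\sigma=1$. Averaging a density $f$ over $\omega_k$ gives a smooth function of $\varphi_k^T\theta$, with derivative $\mathbb E[\omega_k(f-1)]$ of absolute value at most $\rho$. Revealing all inputs can only increase Fisher information, so
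$$\operatorname{tr}\mathcal I_k(\theta)\le kd\rho^2(1+\rho).\tag{15}$$
This proves the theorem for $\rho>1/4$. Assume from now on that $\rho\le1/4$.

*Step 1: Reduction to nearly fair bits.* The following exact simulation is in the spirit of [22]. Draw $s',s''$ independently from $\nu$, using public randomness. Let the sensor send a sign $x_k$ with mean
$$f(s';\varphi_k,y_k)-f(s'';\varphi_k,y_k).$$
Select $s'$ if $x_k=1$, and $s''$ otherwise. Since $\int f\,d\nu=1$, the selected message has density $f$.

The original history is thus a function of the signs and the public randomness. We condition on the latter and bound the Fisher information of the signs. Each sign has conditional mean at most $2\rho\le1/2$ in absolute value. Add independent fair signs before time $1$ and after time $k$, so that the blocks below are complete.

*Step 2: The score.* Let $G_l=\mathbb E[x_l\mid u,x^{l-1}]$. It depends on the inputs only through $\varphi_l$. Also $\nabla_\theta G_l=G_l'\varphi_l$ with $|G_l'|\le2\rho$. Given the inputs, the score of the signs is
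$$\sum_l\frac{x_lG_l'\varphi_l}{1+x_lG_l}=4\rho\sum_l(x_l-G_l)h_l\varphi_l,\qquad h_l=\frac{G_l'}{4\rho(1-G_l^2)}\in[-1,1].$$
Let $F_j$ be the sum of $(x_l-G_l)h_l\varphi_l$ over $jd<l\le(j+1)d$, for $0\le j<\lceil k/d\rceil$. The score of the signs alone is $4\rho\sum_j\mathbb E[F_j\mid x]$.

*Step 3: Localization.* Put
$$U_j=(u_i)_{(j-1)d<i\le(j+1)d},\qquad\mathcal P_j=\sigma\big(u_i,x_i:\ i\le(j-1)d\big).$$
Let $S_j$ be the conditional mean of $F_j$ given all signs and all inputs outside $U_j$. The corresponding conditional density of $U_j$ is proportional to its Gaussian density times
$$\prod_{(j-1)d<l\le(j+2)d}(1+x_lG_l),$$
because no other factor of the likelihood involves $U_j$. Hence $S_j$ is $\mathcal P_{j+3}$-measurable.

Moreover, $\mathbb E[S_j\mid\mathcal P_j]=\mathbb E[F_j\mid\mathcal P_j]=0$. So the $S_j$ in each residue class modulo $3$ are orthogonal, and
$$\mathbb E\Big\|\sum_j\mathbb E[F_j\mid x]\Big\|^2\le\mathbb E\Big\|\sum_jS_j\Big\|^2\le3\sum_j\mathbb E\|S_j\|^2.$$

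Condition on $\mathcal P_j$ and on the inputs after $U_j$. Then $U_j$ is standard Gaussian, and the next $3d$ signs satisfy the hypotheses of Proposition 1 with $2\rho$ in place of $\rho$. The vector $S_j$ is the conditional mean appearing there. Thus $\mathbb E\|S_j\|^2\lesssim d+\rho^2d^2L(\rho)^6$. Summing over $j$ and multiplying by $16\rho^2$ proves the theorem. $\square$

**Theorem 5.** Let Assumptions 1 and 2 hold with $\sigma>0$. There is $c_\kappa>0$, depending only on $\kappa$, such that for every $d\ge1$,
$$\frac{c_\kappa\,\sigma^2d^2}{\gamma^2+d\gamma^4\ln^6(e+1/\gamma)}\le\liminf_{k\to\infty}k\mathcal R_k\le\limsup_{k\to\infty}k\mathcal R_k\le\frac{C\sigma^2d^2}{\gamma^2+d\gamma^4}.$$

**Proof.** The upper bound follows from Theorems 1 and 3.

For the lower bound, choose a smooth prior density supported in the interior of $\Omega$, whose Fisher information has finite trace $J_0$. The van Trees inequality [23] states that every estimator has Bayes mean-square error at least
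$$\frac{d^2}{J_0+\sup_\theta\operatorname{tr}\mathcal I_k(\theta)}.$$
Apply Lemma 2 and Theorem 4, and note that $L(4\gamma/\kappa)\le L(\gamma)$. $\square$

**Remark 2.** If $d\gamma^2L(\gamma)^6\le1$, the optimal error is $\sigma^2d^2/(\gamma^2k)$ up to constants. If $d\gamma^2\ge1$, it is $\sigma^2d/(\gamma^4k)$ up to constants and the factor $L(\gamma)^6$. In the latter regime, for $d\ge2$ and bounded $\eta/\sigma$, Theorem 3(ii) attains the same upper bound with privacy over the whole horizon.

**Remark 3.** If the input is public, the center can use $\alpha_j=\operatorname{sgn}u_j$ in the separate mode. Lemma 1 then holds with $a=\gamma/\pi$, and the proof of Theorem 1 gives an error $O(\sigma^2d/(\gamma^2k))$. This order is optimal by (15). Hiding the input therefore multiplies the error by $\min\{d,\gamma^{-2}\}$, up to constants and the logarithmic factor. The order $1/k$ found in [7] survives, but it conceals this cost.

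**Remark 4.** Let $\sigma=0$ and let $\theta$ be uniform on $\Omega$. A $\rho$-weak message carries at most $\rho^2$ nats, so the posterior differential entropy is at least $\ln\operatorname{vol}\Omega-k\rho^2$ on average. The mean error is then at least $c_\Omega e^{-k\rho^2/d}$ for some $c_\Omega>0$. Thus, for fixed $(\epsilon,\delta,p,q)$, the exponent in Theorem 2 has the optimal order $1/d$. We have not proved that its dependence on $\gamma$ is optimal.

The next result shows that a logarithm in Theorem 4 is unavoidable. The idea of querying only where a noisy sample is extreme is related to the correlation estimator of Hadar and Shayevitz [24].

**Proposition 2.** Let the inputs and noise be as in Assumption 1, with $\sigma=1$. For every sufficiently small $\rho$ and all $d\ge d_0(\rho)$, there is a $2\rho$-weak scheme with
$$\liminf_{k\to\infty}k^{-1}\operatorname{tr}\mathcal I_k(0)\ge c\,d\rho^4\ln(1/\rho).$$

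**Proof.** A sign $v$ will be sent as a random sign with mean $\rho v$. Put $n=\lfloor d/3\rfloor$ and $m=\lceil\rho^{-2}\rceil$, and use periods of $3n$ steps.

The first $n$ steps are idle. The next $n$ steps send $\operatorname{sgn}y_k$. Let $x$ be the vector of these $n$ received signs, and $\hat x$ its unnormalized Fourier transform. Select the $\lfloor n/m\rfloor$ frequencies $1\le j<n/2$ with the largest $|\hat x_j|$.

Let $f_j=(\sqrt{2/n}\cos(2\pi jl/n))_{l\le n}$, and let $u$ consist of the first $n$ inputs of the period. These inputs are still in the regressor during the last $n$ steps. In those steps, send $\operatorname{sgn}(f_j^Tu)$ exactly $m$ times for each selected $j$.

At $\theta=0$, the vector $x$ is uniform and independent of the inputs. The posterior mean of $u$ is $\sum_j\zeta_jf_j$, summed over the selected $j$. Given $x$, the $\zeta_j$ are independent and symmetric, with $\mathbb E\zeta_j^2\ge c$. On the lags $1,\dots,2n-1$, the period contributes to the score the vector
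$$\rho\sqrt{2/\pi}\,\sum_j\zeta_j\,(x\star f_j),$$
where $\star$ is linear cross-correlation. Contributions of different periods are independent and centered.

Folding $x\star f_j$ modulo $n$ gives the circular cross-correlation, whose squared norm is $|\hat x_j|^2$. Hence $\|x\star f_j\|^2\ge|\hat x_j|^2/2$. As $n\to\infty$, the empirical law of $|\hat x_j|^2/n$ converges in probability to the standard exponential law [25]. With probability tending to one, all selected values therefore exceed $\ln(1/\rho)$. Each period contributes at least $c\rho^2(n/m)\,n\ln(1/\rho)$ to the trace, which proves the claim. $\square$

### 3.5 Extension to multi-agent systems

Let $N$ agents observe independent copies of (1) with the same $\theta$ and the same $(\sigma,\epsilon,\delta,p,q)$. Each sends one admissible bit per step, and the attacks on different agents are independent. All received bits enter a common public history.

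**Theorem 6.** Under the assumptions of Theorem 5, its bounds hold for this system with $k\mathcal R_k$ replaced by $Nk\mathcal R_k$.

**Proof.** The likelihood of the history factors as $\prod_i\Lambda_i(\theta)$. Here $\Lambda_i$ is the product over time of the conditional probabilities of agent $i$'s bits given the history. The scores $\nabla\ln\Lambda_i$ are sums over disjoint families of martingale increments, so they are orthogonal.

To bound one of them at a fixed $\theta$, generate the other agents' data and coins with this $\theta$, and regard them as public randomness. Then $\nabla\ln\Lambda_i$ is the score of a single-agent scheme. By Lemma 2 and Theorem 4, the total Fisher information is at most $N$ times the single-agent bound. The van Trees inequality gives the lower bound.

For the upper bound, use in (4) the average $\bar g_t$ of the $N$ agents' vectors. With $\sigma=1$, Lemma 1 gives $\mathbb E[\|\bar g_t\|^2\mid\hat\theta_t]\le2/N+V_t$. Since $V_t$ is bounded on $\Omega$, (7) becomes
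$$\mathbb EV_{t+1}\le(1-2/t)\mathbb EV_t+\frac{C}{Na^2t^2}$$
for large $t$. The proof then ends as in Theorem 1. $\square$

## 4 Conclusions

We have determined the optimal asymptotic mean-square error, up to constants and a factor $\ln^6(e+1/\gamma)$, for FIR identification from private and tampered bits with a hidden white Gaussian input and Gaussian output noise. For long impulse responses it is nearly optimal to report input signs and residual signs separately. As long as the sensor stores only its regressor, no adaptive encoding avoids paying for the channel twice.

Two questions remain open. The first is the exact power of the logarithm, which in the Fisher information bound lies between one and six. The second is whether the exponent in Theorem 2 has the optimal dependence on $\gamma$ when the output is noise-free.
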